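# LAGRANGE DUALITY FOR CONVEX CONTROL PROBLEMS THAT START ON THE BOUNDARY OF THE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Hager and Mitter for convex control problems requires a Slater condition, which excludes every initial state on the boundary of the state constraints. We assume only that the control constraints can be satisfied strictly at each time and that some feasible trajectory satisfies the state constraints strictly for $t>0$. The theorem then holds with multipliers that may be unbounded at $t=0$. Suppose also that the primal problem has a solution and that, near $t=0$, the data are smooth, the cost has a positive definite Hessian in the control, and the constraints have finite orders and satisfy an independence condition. Then the multiplier of a state constraint of order $k$ integrates $t^{\max(k-2,0)}$. Moreover, all multipliers lie in the original spaces if the state constraints tangent at $t=0$ have order at most two, or if there is only one of them. For smooth linear-quadratic problems with positive definite control weight and independent constraints, these conclusions require only feasibility. For every $k\ge3$, examples with two constraints show that the exponent $k-2$ is sharp and that the original theorem can fail.

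**1. Introduction.** We consider the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\inf\ c(x,u)=\int_0^1h(x(t),u(t),t)\,dt\\
&\text{subject to }\ \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\\
&\qquad K_c(u(t),t)\le0\ \text{ a.e.},\quad K_s(x(t),t)\le0\ \text{ on }[0,1],
\end{aligned}
$$

where $x$ is absolutely continuous, $u$ is essentially bounded, and $h,K_c,K_s$ are convex in $(x,u)$. Hager and Mitter [1, Theorem 1] proved that the Lagrange dual attains the value of (P), when that value is finite. Their dual solution has a costate of bounded variation, an integrable multiplier for $K_c$ and a finite measure for $K_s$. They assume that some continuous control and its trajectory satisfy all the inequalities strictly on $[0,1]$. Related duality and multiplier theorems [2], [3], [4] also use interiority assumptions.

The Slater condition of [1] forces $K_s(x_0,0)<0$. Thus it excludes a body that starts at rest against a wall, and any problem restarted from a contact point of an optimal trajectory.

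Initial states on the boundary have been studied extensively for the maximum principle. Nondegenerate conditions go back to Dubovitskii and Dubovitskii (see [5]) and to work of Arutyunov and Aseev [6]. Normality is proved, for example, in [7], [8]. These results use an inward pointing velocity, and none exists for the body at rest, whose constraint has order two. The closest work on higher orders that we know is that of Karamzin and Pereira [9], who obtain nondegenerate maximum principles from controllability conditions of higher order. Under independence and strong convexity, the regularity of multipliers already known to be finite measures is studied in [10], [11], [12]. Our question is whether a *finite* measure multiplier exists, with cost multiplier one, when neither a Slater trajectory nor an inward velocity is available.

Section 2 proves strong duality when the state constraints are strictly feasible only for $t>0$. The data are as general as in [1], and the result contains [1, Theorem 1], but the multipliers may be unbounded at $t=0$.

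Section 3 contains the principal result. It concerns problems that have a solution and that, near $t=0$, are smooth, are strongly convex in the control and have independent constraints. For these problems the conclusion of [1] holds in the original spaces for any number of state constraints of order at most two, and for one state constraint of any order. In the linear-quadratic case with independent constraints, no strict feasibility or existence assumption is needed. Section 4 shows that the conclusion can fail for two constraints of any order $k\ge3$.

The first order case of §3 is essentially covered by the normality theory cited above. To our knowledge, the finiteness results for higher orders, the sharp moment bound and the counterexamples are new. The estimates near $t=0$ are proved in the Appendix.

*Notation.* Vector inequalities are componentwise, $|y|=\sum|y_i|$, and $\mathbf 1=(1,\dots,1)$. The supremum norm is $\|\cdot\|$, and $\chi_E$ is the indicator of $E$. A *pair* $(x,u)$ consists of an absolutely continuous $x$ with $x(0)=x_0$ and a control $u\in\mathcal L^\infty$. We write

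$$
e(x,u)=\dot x-Ax-Bu,\qquad \langle f,g\rangle=\int_0^1f\cdot g\,dt,\qquad[\mu,f]=\int_{(0,1]}f\cdot d\mu .
$$

The value of (P) is $\hat c$, and $C$ is a generic constant.

**2. Duality theory.** The first assumption below is that of [1]. The second replaces the Slater condition.

(C) The functions $h,K_c,K_s$ are continuous, and convex for each fixed $t$. The entries of $A$ and $B$ are integrable.

(S) For each $t\in[0,1]$, some vector $u$ satisfies $K_c(u,t)<0$. There is a feasible pair $(\bar x,\bar u)$ with $K_s(\bar x(t),t)<0$ for $0<t\le1$.

By a partition of unity, (C) and (S) give a continuous $\tilde u$ and $a>0$ with $K_c(\tilde u(t),t)\le-a\mathbf 1$. The trajectory of $\tilde u$ need not be feasible.

A *multiplier* is a triple $(p,w,\mu)$, with $w\ge0$ and $\mu$ a nonnegative vector measure on $(0,1]$, such that on each interval $[\delta,1]$ with $\delta>0$, $p$ has bounded variation, $w$ is integrable and $\mu$ is finite. Functions equal a.e. are identified. The multiplier is *classical* if these three properties hold on all of $(0,1]$.

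Let $\mathcal D$ be the convex set of pairs that satisfy the differential equation and both constraints on some interval $[0,\delta]$, where $\delta>0$ depends on the pair. On $\mathcal D$, the Lagrangian

$$
\ell(x,u)=c(x,u)+\langle p,e(x,u)\rangle+\langle w,K_c(u)\rangle+[\mu,K_s(x)]
$$

is well defined in $[-\infty,\infty)$. The dual problem is

$$
\text{(D)}\qquad \sup L(p,w,\mu)\ \text{ over all multipliers},\qquad L(p,w,\mu)=\inf_{\mathcal D}\ell .
$$

PROPOSITION 1. *Suppose (C) holds and (P) is feasible. Then $L\le\hat c$. For a classical multiplier, $L$ equals the infimum of $\ell$ over all pairs, which is the dual function of [1].*

*Proof.* Feasible pairs lie in $\mathcal D$ and satisfy $\ell\le c$. Let $(\bar x,\bar u)$ be feasible and $(x,u)$ any pair. Use $(\bar x,\bar u)$ on $[0,\delta]$ and $(x+\bar x(\delta)-x(\delta),u)$ afterwards. This pair lies in $\mathcal D$. For a classical multiplier, its Lagrangian tends to $\ell(x,u)$ as $\delta\to0$, by dominated convergence. □

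The measure $dv$ of [1] may have an atom at $0$, but removing that atom does not decrease the dual function. Hence the dual of [1] attains $\hat c$ exactly when a classical multiplier satisfies $L=\hat c$.

THEOREM 1. *Suppose (C) and (S) hold and $\hat c$ is finite.*

(a) *Problem (D) has a solution, and its value is $\hat c$.*

(b) *A feasible pair $(x,u)$ and a multiplier are both optimal if and only if $(x,u)$ minimizes $\ell$ on $\mathcal D$ and*

$$
\langle w,K_c(u)\rangle=[\mu,K_s(x)]=0.\tag{1}
$$

(c) *Every solution of (D) satisfies $[\mu,-K_s(\bar x)]\le c(\bar x,\bar u)-\hat c$, and it is classical if and only if $\mu$ is finite. In particular, it is classical if $K_s(x_0,0)<0$.*

We dualize the constraints one at a time by the perturbation method [13]. The following standard lemma is the Hahn–Banach theorem applied to the directional derivative at $0$.

LEMMA 1. *Let $V$ be an extended real valued convex function on a vector space, with $V(0)$ finite. Suppose that for each $z$ there is $\varepsilon>0$ with $V(\varepsilon z)<\infty$. Then some linear functional $\Lambda$ satisfies $V(z)+\Lambda(z)\ge V(0)$ for all $z$.*

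*Proof of Theorem 1. The state constraints.* Put $s=-K_s(\bar x)$. Let $\mathcal T$ consist of the pairs in $\mathcal D$ with $e(x,u)=0$ and $K_c(u)\le0$ on $[0,1]$. For continuous $z$ with $z(0)=0$, define

$$
V(z)=\inf\{c(x,u):(x,u)\in\mathcal T,\ K_s(x)_j\le s_jz_j\text{ for all }j\}.
$$

This function is convex and nonincreasing, $V(0)=\hat c$, and $V(z)\le c(\bar x,\bar u)$ when $\|z\|\le1$. The functional of Lemma 1 is therefore positive and bounded. It is represented by a finite measure $\nu\ge0$ on $(0,1]$. Set $d\mu_j=d\nu_j/s_j$.

Let $(x,u)\in\mathcal T$ satisfy the state constraints on $[0,\delta]$. Take a continuous $\vartheta$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $[\delta,1]$. Since $K_s(x)\le\vartheta K_s(x)$, the choice $z_j=\vartheta K_s(x)_j/s_j$ gives $c(x,u)+[\mu,\vartheta K_s(x)]\ge\hat c$. Letting $\vartheta\uparrow1$, we obtain

$$
c(x,u)+[\mu,K_s(x)]\ge\hat c\quad\text{on }\mathcal T.\tag{2}
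$$

*The differential equation.* For integrable $b$ vanishing near $0$, define

$$
W(b)=\inf\{c(x,u)+[\mu,K_s(x)]:(x,u)\in\mathcal D,\ K_c(u)\le0,\ e(x,u)=b\}.
$$

By (2), $W(0)=\hat c$. Put $m_\delta=1+|\mu([\delta,1])|$. Suppose $b=0$ on $[0,\delta]$ and $\int|b|\le1$. The pair $(\bar x+z,\bar u)$, where $\dot z=Az+b$ and $z(0)=0$, shows that $W(b)\le Cm_\delta$, with $C$ independent of $\delta$. Lemma 1 thus gives a function $p$, essentially bounded on each $[\delta,1]$, such that

$$
\ell_0(x,u):=c(x,u)+\langle p,e(x,u)\rangle+[\mu,K_s(x)]\ge\hat c
\quad\text{if }(x,u)\in\mathcal D,\ K_c(u)\le0.\tag{3}
$$

Inserting the same pairs into (3) gives $|p|\le Cm_\delta$ a.e. on $[\delta,1]$. Next insert $(\bar x\pm z,\bar u)$, with $z$ smooth, zero on $[0,\delta]$, and $\|z\|\le1$. This gives $|\langle p,\dot z\rangle|\le Cm_\delta$. Consequently, (3) implies

$$
\text{the essential variation of $p$ on $(\delta,1)$ is at most }Cm_\delta.\tag{4}
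$$

*The control constraints.* For $d\in\mathcal L^\infty$ vanishing near $0$, let

$$
Y(d)=\inf\{\ell_0(x,u):(x,u)\in\mathcal D,\ K_c(u)\le d\}.
$$

Then $Y$ is convex and nonincreasing, and $Y(0)=\hat c$. Let $u^\delta$ equal $\bar u$ on $[0,\delta]$ and $\tilde u$ afterwards. The pairs $(\bar x,u^\delta)$ show that $Y(d)<\infty$ for $\|d\|\le a$. Lemma 1 gives a positive functional $\Lambda$.

To see that $\Lambda$ has a density, we adapt the idea of [1, Lemma A.3]. Let $E_n\subset[\delta,1]$ have measure tending to zero. Given a feasible $(x,u)$, let $u_n$ equal $\tilde u$ on $E_n$ and $u$ elsewhere. Then

$$
0\le a\Lambda(\chi_{E_n}\mathbf 1)\le\ell_0(x,u_n)-\hat c\ \longrightarrow\ \ell_0(x,u)-\hat c\le c(x,u)-\hat c .
$$

The last quantity can be made arbitrarily small, so $\Lambda(\chi_{E_n}\mathbf 1)\to0$. Each component of $\Lambda$ therefore defines a countably additive, absolutely continuous measure on $[\delta,1]$. Hence $\Lambda(d)=\langle w,d\rangle$, where $w\ge0$ is integrable on each $[\delta,1]$.

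For $(x,u)\in\mathcal D$, take $d=\chi_{[\delta,1]}K_c(u)$ and let $\delta\to0$. Monotone convergence gives $\ell(x,u)\ge\hat c$. With Proposition 1, this proves (a).

Part (b) follows from (a) and the inequalities $L\le\ell(x,u)\le c(x,u)$ for feasible pairs. The bound in (c) follows from $\ell(\bar x,\bar u)\ge\hat c$. Finally, every solution of (D) satisfies (3). If $\mu$ is finite, then $p$ has bounded variation by (4), and $\ell(\bar x,u^\delta)\ge\hat c$ gives $a\int_\delta^1|w|\le C$ uniformly in $\delta$. □

**3. Duality in the classical spaces.** Let $g_j$ be the components of $K_s$. For smooth data, put $g_{j,0}=g_j$. As long as $g_{j,i}$ is independent of $u$ for $(x,t)$ near $(x_0,0)$, put

$$
g_{j,i+1}=\partial_tg_{j,i}+\nabla_xg_{j,i}\cdot(Ax+Bu).
$$

The *order* $k_j$ is the first index for which $g_{j,k_j}$ depends on $u$. The function $\varphi_j=g_{j,k_j}$ is affine in $u$. We call $g_j$ *tangent* if $g_{j,i}(x_0,0)=0$ for all $i<k_j$, and denote the set of tangent indices by $J$. The next assumption concerns only the data near $t=0$.

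(R) For $t$ in some interval $[0,\tau_0]$, the data are $C^\infty$ and $h_{uu}$ is positive definite. Each $g_j$ with $g_j(x_0,0)=0$ has finite order. At each solution $u$ of

$$
K_c(u,0)\le0,\qquad\varphi_j(x_0,u,0)\le0\quad(j\in J),\tag{5}
$$

the $u$-gradients of the active inequalities are linearly independent.

THEOREM 2. *Suppose (C), (S) and (R) hold and (P) has a solution. For every solution of (D), $\mu_j$ is finite when $j\notin J$, and*

$$
\int_{(0,1]}t^{\max(k_j-2,\,0)}\,d\mu_j<\infty\qquad(j\in J).\tag{6}
$$

*If $k_j\le2$ for all $j\in J$, or if $J$ has only one element, then every solution of (D) is classical. In these cases all conclusions of [1, Theorem 1] hold.*

No assumption is made on the set of contact times. By weak compactness, (P) has a solution whenever it is feasible and the sets $\{u:K_c(u,t)\le0\}$ are uniformly bounded. For the following class, both existence and (S) are consequences of feasibility.

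(LQ) The integrand $h$ is a convex quadratic polynomial in $(x,u)$ with $h_{uu}$ positive definite, and $K_c,K_s$ are affine. All coefficients, including $A$ and $B$, are $C^\infty$ on $[0,1]$. Each $g_j$ has finite order, and $g_{j,i}$ is independent of $u$ throughout $[0,1]$ for $i<k_j$. For each $t$, the $u$-gradients of all the $\varphi_j$ and all components of $K_c$ are linearly independent.

THEOREM 3. *Suppose (LQ) holds and (P) is feasible. Then all hypotheses of Theorem 2 hold. In particular, the Slater condition can be deleted from [1, Theorem 1] for such problems if the state constraints have order at most two, or if there is only one state constraint.*

We first derive a minimum principle near $t=0$. Assume (C), (S), (R) and that $\hat c$ is finite, and fix a solution $(p,w,\mu)$ of (D). Let $k=\max_{j\in J}k_j$, with $k=1$ if $J$ is empty.

Observe that if $j\notin J$, then $g_j(x(t),t)<0$ for small $t>0$ along every trajectory. This is clear if $g_j(x_0,0)<0$. Otherwise $g_j(x(t),t)$ is of class $C^{k_j-1}$ near $0$, and its Taylor polynomial of degree $k_j-1$ is nonzero and independent of the control. Its first nonzero coefficient is negative because (P) is feasible.

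LEMMA 2. *Some $u_0$ satisfies (5) strictly. Moreover, $w$ is integrable and $\int t^{k_j}d\mu_j<\infty$ for $j\in J$.*

*Proof.* For $j\in J$ and small $t$, the function $g_j(\bar x(t),t)\le0$ is the $k_j$-fold integral from $0$ of $\varphi_j(\bar x,\bar u,\cdot)$. Integrating $k-k_j$ more times shows that $\varphi_j(\bar x,\bar u,\cdot)$ has nonpositive average on $[0,t]$ with respect to the weight $(t-s)^{k-1}$. The same is true of $K_c(\bar u)$. By continuity and Jensen's inequality, any cluster point as $t\to0$ of the corresponding averages of $\bar u$ solves (5). By independence, a small perturbation $u_0$ of this point solves (5) strictly.

The constant control $u_0$ and its trajectory form a pair in $\mathcal D$. Near $0$ it satisfies $K_c\le-\varepsilon\mathbf 1$ and $g_j\le-\varepsilon t^{k_j}$ for $j\in J$, with some $\varepsilon>0$. The remaining claims follow from $\ell\ge\hat c$. □

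Call $(\hat x,\hat u)$ an *extremal* if $\hat u$ is integrable and essentially bounded on each $[\delta,1]$, the constraints of (P) and (1) hold, and on some interval $(0,\tau)$

$$
dp=(h_x-A^Tp)\,dt+\sum_j\nabla_xg_j\,d\mu_j,\qquad h_u-B^Tp+(\partial_uK_c)^Tw=0.\tag{7}
$$

Here and below, the data are evaluated along $(\hat x,\hat u)$. A solution of (P) is an extremal: use Theorem 1(b) and differentiate $\ell$ along variations with compact support in $(0,\tau_0)$.

Given an extremal, take $\tau$ so small that the $g_{j,i}$ are defined along it and $\mu_j((0,\tau))=0$ for $j\notin J$. The latter is possible by (1). We use the integrated multipliers of the theory of higher order constraints (see [14], [11]). For $j\in J$ and $1\le i\le k_j$, define

$$
\eta_{j,i}(t)=\int_{[t,\tau)}\frac{(s-t)^{i-1}}{(i-1)!}\,d\mu_j(s),\qquad
\eta_j=\eta_{j,k_j},\qquad
q=-p-\sum_{j\in J}\sum_{i=1}^{k_j}\eta_{j,i}\nabla_xg_{j,i-1}.
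$$

Each $\eta_{j,i}$ is nonnegative and nonincreasing, and

$$
d\eta_{j,1}=-d\mu_j,\qquad d\eta_{j,i}=-\eta_{j,i-1}\,dt\quad(i\ge2).\tag{8}
$$

With $\eta=(\eta_j)_{j\in J}$ and $\varphi=(\varphi_j)_{j\in J}$, set

$$
H(x,u,q,\eta,w,t)=h+q\cdot(Ax+Bu)+\eta\cdot\varphi+w\cdot K_c .
$$

LEMMA 3. *Along an extremal, $q$ is locally Lipschitz on $(0,\tau)$, and*

$$
\dot q=-H_x,\qquad H_u=0\quad\text{a.e.}\tag{9}
$$

*For a.e. $t$, $\hat u(t)$ minimizes $H$ over all $u$, and it is the unique minimizer of $h+q\cdot Bu+\eta\cdot\varphi$ subject to $K_c(u,t)\le0$.*

*Proof.* The definition of $g_{j,i}$ gives

$$
\frac d{dt}\nabla_xg_{j,i-1}=\nabla_xg_{j,i}-A^T\nabla_xg_{j,i-1},\qquad B^T\nabla_xg_{j,i-1}=\nabla_ug_{j,i}.
$$

Differentiate $q$ using the first identity, (7) and (8). The measure terms cancel and the sum telescopes, leaving $dq=-H_x\,dt$. Since $\nabla_ug_{j,i}=0$ for $i<k_j$, the second identity turns the second equation of (7) into $H_u=0$. The minimum properties follow from strict convexity in $u$ and (1). □

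The Appendix applies to extremals for which, for every sufficiently small $\tau$,

$$
q\text{ is bounded, and }|\eta|(1+|\hat u|)\text{ and }H_t\text{ are integrable on }(0,\tau).\tag{10}
$$

Here $H_t$ is the partial derivative of $H$ in its last argument.

*Proof of Theorem 2.* Let $(\hat x,\hat u)$ solve (P). By Lemma 2, $\eta$ and $w$ are integrable. Since $\hat u$ is bounded, $|\dot q|\le C(1+|q|+|\eta|)$, so Gronwall's inequality bounds $q$. Then $|H_t|\le C(1+|\eta|+|w|)$, and (10) holds.

For $j\notin J$, $\mu_j$ vanishes near $0$. Lemma A.3 gives (6), and Lemma A.4 shows that $\mu$ is finite if $J$ has one element. Theorem 1(c) and Proposition 1 complete the proof. □

*Proof of Theorem 3.* Conditions (C) and (R), and the first part of (S), are immediate. Let $\Psi$ list all the $\varphi_j$ and all components of $K_c$, and let $\Psi_u^+$ be a smooth right inverse of $\Psi_u$. Solve

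$$
\dot z=Az+Bd,\qquad z(0)=0,\qquad d=-\Psi_u^+(\mathbf 1+\Psi_xz).
$$

Adding $(z,d)$ to a feasible pair lowers $\Psi$ by $\mathbf 1$, and hence lowers $g_j$ by $t^{k_j}/k_j!$. Thus (S) holds.

By completing the square, the quadratic part of $h$ is at least $\varepsilon|u+F(t)x|^2$ for some $\varepsilon>0$ and bounded $F$. If $\dot z=Az+Bd$ and $z(0)=0$, Gronwall's inequality gives $\|d\|_{\mathcal L^2}\le C\|d+Fz\|_{\mathcal L^2}$. The cost is therefore strongly convex as a function of $u\in\mathcal L^2$. It follows that $\hat c$ is finite and that a minimizing sequence $(x_n,u_n)$ converges to some $(\hat x,\hat u)$, uniformly in $x$ and in $\mathcal L^2$ in $u$. The limit satisfies the constraints and has cost $\hat c$. It remains to show that $\hat u$ is bounded.

Take a solution of (D). Since $\hat c\le\ell(x_n,u_n)\le c(x_n,u_n)\to\hat c$, Fatou's lemma gives (1) for the limit. For smooth $z$ and bounded $d$, both vanishing near $0$,

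$$
\ell(x_n+z,u_n+d)-\ell(x_n,u_n)\ge\hat c-c(x_n,u_n).
$$

On the left, only the difference of the costs depends on $n$. Passing to the limit and differentiating in $(z,d)$ yields (7) on $(0,1)$. Thus $\hat u(t)$ minimizes $h-p\cdot Bu$ subject to $K_c\le0$, and comparison with $\tilde u(t)$ gives $|\hat u|\le C(1+|p|)$. Hence $(\hat x,\hat u)$ is an extremal.

Independence and $H_u=0$ give $|\eta|+|w|\le C(1+|q|+|\hat u|)$. By (9), $|\dot q|$ obeys the same bound. Therefore $q$ is bounded, $\eta,w\in\mathcal L^2$, and (10) holds. By Lemma A.2, $\eta$ is bounded. Comparison with $\tilde u(t)$ in the constrained minimum of Lemma 3 now bounds $\hat u$ on $(0,\tau)$. □

**4. Sharpness.** The restrictions on the number and order of the constraints cannot be removed, even for constant dynamics.

THEOREM 4. *Let $k\ge3$ and $0\le\alpha<k-2$. There is a feasible problem satisfying (LQ), with constant $A$ and $B$, no control constraints and two state constraints of order $k$, for which every solution of (D) satisfies*

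$$
\int_{(0,1]}t^\alpha\,d\mu_j=\infty,\qquad j=1,2.
$$

*In particular, the dual of [1] does not attain $\hat c$.*

The optimal trajectory will touch the two constraints alternately at times in geometric progression. Contact times of this kind occur in Robbins' example [15] for one third order constraint, where the multiplier is finite.

Choose $\gamma\in(k+1,k+2)$ with $\gamma+\alpha\le2k-1$, and put $P(z)=\prod_{l=0}^{2k-1}(z-l)$. Let $\kappa$ be the convolution of the $2k$ functions

$$
e^{-(\gamma-l)s}\chi_{\{s>0\}}\quad(0\le l\le k+1),\qquad
e^{(l-\gamma)s}\chi_{\{s<0\}}\quad(k+2\le l\le2k-1).
$$

Both types occur because $k\ge3$. Hence $\kappa$ is positive and continuous, decays exponentially at $\pm\infty$, and satisfies $\kappa(s)\ge\kappa(0)e^{-\gamma s}$ for $s\ge0$. Its Fourier transform is

$$
\hat\kappa(\omega)=\int\kappa(s)e^{-i\omega s}ds=\frac{(-1)^k}{P(\gamma+i\omega)}.
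$$

A continuous argument of $\hat\kappa$ is

$$
\beta(\omega)=-\sum_{l=0}^{2k-1}\arctan\frac{\omega}{\gamma-l},\qquad\beta(0)=0,\quad\beta(+\infty)=-2\pi.\tag{11}
$$

For $\omega>0$, put $b=\pi/\omega$ and $\sigma(s)=\sum_{n\in\mathbb Z}\kappa(s-2nb)$. Since $t^{2k}(d/dt)^{2k}=P(t\,d/dt)$, we have on $(0,\infty)$

$$
(-1)^k\frac{d^{2k}}{dt^{2k}}\bigl(t^\gamma\sigma(\log t)\bigr)=\sum_{n\in\mathbb Z}t_n^{\gamma-2k+1}\delta_{t_n},\qquad t_n=e^{2nb}.\tag{12}
$$

For $\rho>0$, write $Z_\rho(s)=\sigma(s)-\rho\,\sigma(s+b)$.

LEMMA 4. *There exist $\omega>0$ and $\rho\in(0,1)$ such that $Z_\rho\ge0$ and $Z_\rho(0)=0$.*

*Proof.* By (12), $t^\gamma Z_\rho(\log t)$ is a spline of degree $2k-1$ and class $C^{2k-2}$. Its highest derivative has a nonzero jump at each knot $e^{nb}$. This has two consequences.

First, $Z_\rho$ vanishes on no interval. Otherwise, by periodicity, the spline would vanish on every second knot interval. Each intervening polynomial would then have two zeros of multiplicity $2k-1$ and would vanish too, contradicting the jumps.

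Second, $Z_\rho$ has at most two sign changes on the circle $\mathbb R/2b\mathbb Z$. If it had four, Rolle's theorem would give the highest derivative at least $4n-2k$ sign changes over $n$ periods. This is impossible for large $n$, since that derivative has only two constant pieces per period.

Let $r(s)=\sigma(s)/\sigma(s+b)$. This function is constant on no interval and satisfies $r(s+b)=1/r(s)$, so $0<\min r<1$. Its minimum point $m$ on the circle is unique, since two minimum points would give $Z_\rho$ four sign changes for $\rho$ slightly above $\min r$. By uniqueness, $\omega m$ modulo $2\pi$ is continuous in $\omega$. It suffices to show that $m=0$ for some $\omega$.

Suppose not. Then $\theta(\omega)=\omega m$ has a continuous representative in $(0,2\pi)$. Put $f=Z_1$, so that $f(m)<0$, and note that

$$
f(s)=\frac1b\sum_{n\text{ odd}}\hat\kappa(n\omega)e^{in\omega s}.\tag{13}
$$

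We have $|\hat\kappa(n\omega)|\le|n\omega|^{-2k}$. Thus, as $\omega\to\infty$, the function $b\omega^{2k}f(s/\omega)$ converges uniformly to $\sum_{n\text{ odd}}n^{-2k}e^{ins}$, which is positive near $s=2\pi$. Hence $\theta$ stays away from $2\pi$, and (11) gives $\theta+\beta<0$ for large $\omega$.

Now let $\omega\to0$, so that $b\to\infty$. If $0\le s\le\varepsilon b$ and $\varepsilon\le\frac12$, then

$$
\sigma(s)\ge\kappa(0)e^{-\gamma\varepsilon b},\qquad\sigma(s+b)\le Ce^{-c_0b},
$$

with $c_0>0$ independent of $\varepsilon$. Fix $\varepsilon<\min(\frac12,c_0/\gamma)$. For large $b$, $f$ is positive on $[0,\varepsilon b]$, so $\theta\ge\varepsilon\pi$. Therefore $\theta+\beta>0$ for small $\omega$.

Consequently $\theta+\beta=0$ for some $\omega$, which means $\hat\kappa(\omega)=|\hat\kappa(\omega)|e^{-i\omega m}$. The two properties established above, together with $f(s+b)=-f(s)$, show that $f\le0$ on one half of the circle and $f\ge0$ on the other. If $s_0$ is the midpoint of the first half, then $f(s)\cos\omega(s-s_0)\le0$ for all $s$. In particular, $\cos\omega(m-s_0)\ge0$. Now (13) gives the contradiction

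$$
0>\int_0^{2b}f(s)\cos\omega(s-s_0)\,ds=2|\hat\kappa(\omega)|\cos\omega(m-s_0)\ge0.\qquad\square
$$

*Proof of Theorem 4.* With $\omega,\rho$ from Lemma 4, define

$$
G=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad
S(t)=t^\gamma\begin{pmatrix}\sigma(\log t)\\ \sigma(\log t+b)\end{pmatrix},\qquad\hat y=GS.
$$

Let $\hat\mu$ be the restriction of $(-1)^kS^{(2k)}$ to $(0,1)$. By (12), $\hat\mu_1$ has mass $t^{\gamma-2k+1}$ at each point $t=e^{-2nb}$, $n\ge1$. The same formula gives the masses of $\hat\mu_2$ at the points $t=e^{-(2n-1)b}$. By Lemma 4, $\hat y\ge0$ and $\hat y_j$ vanishes at the atoms of $\hat\mu_j$.

Let $\Pi$ be the vector polynomial that agrees with $S^{(k)}$ on $(e^{-b},1)$. Consider the problem

$$
\inf\int_0^1\bigl(\tfrac12u\cdot G^{-1}u-\Pi(t)\cdot u\bigr)dt,\qquad y^{(k)}=u,\quad y\ge0,
$$

with state $x=(y,\dots,y^{(k-1)})$ and $x_0=0$. It satisfies (LQ). Since $\hat y^{(i)}=O(t^{\gamma-i})$ for $i\le k$, the control $\hat u=\hat y^{(k)}$ is feasible. Along it,

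$$
h_u=S^{(k)}-\Pi=\int_{[t,1)}\frac{(s-t)^{k-1}}{(k-1)!}\,d\hat\mu(s).
$$

Because $\int t^kd\hat\mu_j<\infty$, Fubini's theorem gives $\langle h_u,u-\hat u\rangle=[\hat\mu,y]\ge0$ for every feasible $(y,u)$. By convexity, $\hat u$ is optimal.

Every solution of (D) satisfies (7) on $(0,1)$, which here gives $\mu=(-1)^k(d/dt)^kh_u=\hat\mu$ on $(0,1)$. Finally, $\int t^\alpha d\hat\mu_j$ diverges because $\alpha+\gamma-2k+1\le0$. □

Some smoothness in time is also needed in Theorem 2. Take $\ddot y=u$ and $y\ge0$ in one dimension, with zero initial data and $h=\frac12u^2+(1-\sqrt t)^2u$. The same computation gives $\hat u=0$ and $d\mu=\frac12t^{-3/2}dt$ on $(0,1)$.

**Appendix. The dual variables near the initial time.** Throughout, $(\hat x,\hat u)$ is an extremal satisfying (10), in the setting of §3. For $j\in J$, put $y_j(t)=-g_j(\hat x(t),t)$. Then

$$
y_j\ge0,\qquad y_j^{(i)}(0)=0\ \ (i<k_j),\qquad y_j^{(k_j)}=-\varphi_j,\qquad y_j=0\ \text{ on }\operatorname{supp}\mu_j .
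$$

Let $N\subset(0,\tau)$ be a set of full measure on which $\hat u$ is locally bounded and the relations $H_u=0$, $w\ge0$, $K_c\le0$, $w\cdot K_c=0$ hold. Define, along the extremal,

$$
M=h+q\cdot(A\hat x+B\hat u)+\eta\cdot\varphi,\qquad
R=\sum_{j\in J}\sum_{i=1}^{k_j-1}\eta_{j,i}\,y_j^{(i)}.
$$

On $N$, $M$ is the minimum of $H$ over $u$. For small $\tau$, comparison with the point $u_0$ of Lemma 2 gives $a_0>0$ such that

$$
a_0(|\eta|+|w|)+M\le C\quad\text{on }N.\tag{A.1}
$$

In particular, $w$ is locally bounded. The first lemma uses a familiar argument (cf. [10], [11], [14]).

LEMMA A.1. *The control $\hat u$ has a continuous representative on $(0,\tau)$. The function $R$ is locally Lipschitz there, and $dR=\varphi\cdot d\eta$.*

*Proof.* Fix $t\in(0,\tau)$. Any one-sided cluster point of $(\hat u,w)$ at $t$, taken within $N$, satisfies the Kuhn–Tucker conditions for the constrained minimum in Lemma 3, with $\eta(t\pm)$ in place of $\eta(t)$. By strict convexity, $\hat u$ has one-sided limits $u_\pm$, which are the respective unique minimizers.

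Suppose $u_+\ne u_-$. Adding the two strict minimum inequalities gives $\Delta\eta\cdot\Delta\varphi<0$, where $\Delta$ denotes the jump at $t$. But $\Delta\eta_j\ne0$ requires $k_j=1$, $\Delta\eta_j<0$ and $y_j(t)=0$. In that case $y_j$ has a minimum at $t$, so $\Delta\varphi_j=-\Delta\dot y_j\le0$. Thus $\Delta\eta\cdot\Delta\varphi\ge0$, a contradiction.

Hence $\hat u$ is continuous and $y_j\in C^{k_j}(0,\tau)$. It follows that $\dot y_j\,d\mu_j=0$ on $(0,\tau)$. If $k_j=1$, this says $\varphi_j\,d\eta_j=0$. If $k_j\ge2$, then by (8) the differential of the $j$th inner sum in $R$ telescopes to $\eta_{j,k_j-1}y_j^{(k_j)}dt=\varphi_j\,d\eta_j$. □

The use of the Hamiltonian to exclude degeneracy at an endpoint comes from the first order theory; see [6], [16]. For higher orders one must also control $R$, which has no evident pointwise sign. Inequality (A.2) supplies a sign on average.

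LEMMA A.2. *The function $\eta$ is bounded. Moreover, $R$ is integrable and*

$$
\int_0^T(T-t)^kR(t)\,dt\ge0\qquad(0<T<\tau).\tag{A.2}
$$

*Proof.* Write $y_j^{(i)}$ as a repeated integral of $-\varphi_j$. Tonelli's theorem and (10) give

$$
\int_0^\tau\eta_{j,i}|y_j^{(i)}|\,dt\le\int_0^\tau\eta_j|\varphi_j|\,dt<\infty.
$$

We may therefore insert the definition of $\eta_{j,i}$ into (A.2) and integrate first in $t$. For fixed $s\in(0,\tau)$, put $\psi(t)=(T-t)^k(s-t)^{i-1}$ and $T'=\min(s,T)$. Then $(-1)^l\psi^{(l)}\ge0$ on $[0,T']$ for every $l$, and $\psi^{(l)}(T')=0$ for $l\le i-2$. Integration by parts gives

$$
\int_0^{T'}\psi\,y_j^{(i)}dt=(-1)^{i-1}\psi^{(i-1)}(T')\,y_j(T')+\int_0^{T'}(-1)^i\psi^{(i)}y_j\,dt\ge0.
$$

This proves (A.2).

Next let $s,t\in N$, in either order, and write $\zeta=(\eta,w)$. Use $\hat u(s)$ as a competitor in the minimization of $H$ at time $t$. Since $w(t)\cdot K_c(\hat u(s),s)\le0$, we obtain

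$$
\begin{aligned}
M(t)-M(s)\le{}&\varphi(s)\cdot(\eta(t)-\eta(s))\\
&+H(\hat x(t),\hat u(s),q(t),\zeta(t),t)-H(\hat x(s),\hat u(s),q(s),\zeta(t),s).
\end{aligned}\tag{A.3}
$$

On compact subintervals of $(0,\tau)$, the second line is $O(|t-s|)$. Sum (A.3) over fine partitions in both directions. As $\varphi$ is continuous and $\varphi\cdot d\eta=dR$, this shows that $M-R$, and hence $M$, agrees on $N$ with a locally Lipschitz function.

Divide (A.3) by $t-s$ and let $s\to t$ from each side. For a.e. $t$, the terms $H_x\cdot\dot{\hat x}$ and $H_q\cdot\dot q$ cancel by (9), leaving $\dot M=\dot R+H_t$. By (10), $M-R$ is bounded. Thus (A.1) gives $a_0|\eta|+R\le C$ a.e.

Multiply this inequality by $(T-t)^k$ and integrate over $(0,T)$. Since $|\eta|$ is nonincreasing, (A.2) yields $a_0|\eta(T)|\le C$. □

LEMMA A.3. *If $\hat u$ is bounded, then (6) holds.*

*Proof.* Lemma A.2 gives $\int t^{k_j-1}d\mu_j<\infty$, which settles the case $k_j=1$. It also shows that $\eta$ has a limit $\eta(0)$. Now $\hat x$ and $q$ are Lipschitz up to $0$, and $w$ is bounded by (A.1). The cluster point argument of Lemma A.1 shows that $\hat u$ has a limit $\hat u(0)$. Since $y_j\ge0$, this limit solves (5).

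If an inequality of (5) is strict at $\hat u(0)$, the corresponding constraint is inactive for small $t>0$, and its multiplier vanishes there. Decrease $\tau$, redefine $\eta$ and $q$ accordingly, and discard these constraints. If no state constraint remains, we are done.

Let $\Phi=(\varphi,K_c)$ and $\zeta=(\eta,w)$ list the remaining components. Then $\Phi(0)=0$, and $D=\Phi_u(0)$ has independent rows by (R). Solving $H_u=0$ for $\zeta$ shows that $\zeta$ may be taken continuous near $0$, including at $0$.

The matrices $Q=H_{uu}(0)$ and $\Gamma=DQ^{-1}D^T$ are positive definite. Let $\Delta$ now denote the increment between two times near $0$. The mean value theorem gives

$$
\begin{aligned}
0&=(Q+o(1))\Delta\hat u+(D^T+o(1))\Delta\zeta+O(|\Delta t|),\\
\Delta\Phi&=(D+o(1))\Delta\hat u+O(|\Delta t|),
\end{aligned}
$$

where $o(1)\to0$ as both times tend to $0$. Therefore

$$
\Delta\Phi=-(\Gamma+o(1))\Delta\zeta+O(|\Delta t|).\tag{A.4}
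$$

Complementary slackness gives $\Delta w\cdot\Delta K_c\ge0$. Multiplying the $K_c$-rows of (A.4) by $\Delta w$, we find $|\Delta w|\le C(|\Delta\eta|+|\Delta t|)$.

Put $\xi(t)=|\eta(0)-\eta(t)|$, a nondecreasing function. The last estimate shows that the variation of $\zeta$ on $[0,t]$ is at most $C(\xi(t)+t)$. Also $K_c\cdot dw=0$, since each component of $w$ vanishes on the open set where its constraint is inactive. Hence $dR=\Phi\cdot d\zeta$. Furthermore $R(0+)=0$, because $\eta_{j,i}=O(t^{i-k_j})$ by Lemma A.2, while $y_j^{(i)}=o(t^{k_j-i})$.

Apply (A.4) between $0$ and $s$ and integrate against $d\zeta(s)$. For small $t$, this gives

$$
\begin{aligned}
R(t)&=-\tfrac12(\zeta(t)-\zeta(0))\cdot\Gamma(\zeta(t)-\zeta(0))+\bigl(o(1)\xi(t)+O(t)\bigr)(\xi(t)+t)\\
&\le-a_1\xi(t)^2+Ct^2,
\end{aligned}
$$

with $a_1>0$. By (A.2),

$$
\int_0^T(T-t)^k\xi(t)^2dt\le CT^{k+3}.
$$

Restricting the integral to $[T/2,T]$ gives $\xi(T/2)\le CT$. If $k_j\ge2$, then by (8) and monotonicity,

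$$
t\,\eta_{j,k_j-1}(t)\le\eta_j(0)-\eta_j(t)\le Ct .
$$

Thus $\eta_{j,k_j-1}$ is bounded. Letting $t\to0$ in its definition proves (6). □

LEMMA A.4. *If $\hat u$ is bounded and $J=\{j\}$, then $\mu_j$ is finite.*

*Proof.* We keep the reductions made in Lemma A.3. We may assume that $k=k_j\ge3$ and that zeros of $y_j$ accumulate at $0$. By Rolle's theorem, there are times $t_n\downarrow0$ with $\varphi(t_n)=0$.

For $r\ge1$, let $\mathcal P_r$ be the class of functions equal to a polynomial plus $O(t^r)$ as $t\downarrow0$. Smooth maps preserve $\mathcal P_r$, and integration maps it into $\mathcal P_{r+1}$. We also need a selection property: a continuous function that agrees at each small $t>0$ with one of finitely many members of $\mathcal P_r$ belongs to $\mathcal P_r$. Indeed, distinct polynomials of degree less than $r$ differ near $0$ by at least a positive multiple of $t^{r-1}$. Tubes of width $Ct^r$ around them are therefore disjoint for small $t>0$, and a continuous function stays in one tube.

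Let $I(t)$ be the set of control constraints active at $t$. For small $t$, each value $I$ of $I(t)$ recurs at times arbitrarily close to $0$. By continuity, the system

$$
H_u=0,\qquad(K_c)_i=0\ \ (i\in I),\qquad w_i=0\ \ (i\notin I)
$$

then holds at $t=0$. Its Jacobian in $(u,w)$ is nonsingular, because $Q$ is positive definite and $D$ has independent rows. The same is true after adding the equation $\varphi=0$ and the unknown $\eta$. The implicit function theorem gives smooth maps $U_I$ and $E_I$ such that, for small $t$ and large $n$,

$$
\hat u(t)=U_{I(t)}(\hat x(t),q(t),\eta(t),t),\qquad
\eta(t_n)=E_{I(t_n)}(\hat x(t_n),q(t_n),t_n).\tag{A.5}
$$

Pass to a subsequence on which $I(t_n)$ is constant.

We show by induction on $r=1,\dots,k-1$ that $\eta_{j,k-r}$ is bounded and $\hat x,q\in\mathcal P_r$. The case $r=1$ was proved in Lemma A.3. Assume the claim for some $r\le k-2$. Then $\eta_{j,k-r-1}$ is integrable by (8), and Taylor's formula gives

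$$
\eta(t)=\text{polynomial}+(-1)^{r+1}\Omega(t),\qquad
\Omega(t)=\int_0^t\frac{(t-s)^r}{r!}\,\eta_{j,k-r-1}(s)\,ds=o(t^r).
$$

In particular, $\eta\in\mathcal P_r$. By (A.5) and the selection property, $\hat u\in\mathcal P_r$. Since $H_x$ does not involve $w$, the state equation and (9) give $\hat x,q\in\mathcal P_{r+1}$.

The second formula in (A.5) now shows that $\Omega(t_n)$ equals a fixed polynomial of degree at most $r$ in $t_n$, plus $O(t_n^{r+1})$. This polynomial is zero, because $\Omega=o(t^r)$. By monotonicity,

$$
\frac{t_n^{r+1}}{(r+1)!}\,\eta_{j,k-r-1}(t_n)\le\Omega(t_n)\le Ct_n^{r+1}.
$$

So the nonincreasing function $\eta_{j,k-r-1}$ is bounded along $t_n\downarrow0$, and hence on $(0,\tau)$. This completes the induction. For $r=k-1$, the claim says that $\eta_{j,1}(t)=\mu_j([t,\tau))$ is bounded. □
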